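\documentclass[11pt, a4paper]{article}

\usepackage[margin = 1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[linesnumbered,noend,ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Mn}{M$^\natural$}
\newcommand{\Greedy}{\textsc{Greedy}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}

\title{A Nearly Linear Auction Algorithm \\ for Valuated Matroid Intersection}
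\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of the sum of two \Mn-concave (gross substitutes) set functions in the value-oracle model. This is the independent-set form of valuated matroid intersection. It contains weighted matroid intersection, for which Terao~['26] recently gave a nearly linear approximation scheme, and welfare maximization with gross substitutes buyers.

We give a deterministic auction that computes a $(1-\eps)$-approximate solution on $n$ elements with $n\cdot\poly(\eps^{-1},\log n)$ value queries. Neither function has to be monotone or nonnegative. To our knowledge, no approximation scheme with a subquadratic number of queries was known. For $k$ gross substitutes buyers and $m$ items, we obtain a $(1-\eps)$-optimal allocation and approximate Walrasian prices with $\tilde O(km\,\eps^{-4})$ value queries; the factor $km$ is necessary for deterministic algorithms. The result extends to \Mn-concave functions on the integer lattice, and hence to weighted polymatroid intersection with membership oracles.
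\end{abstract}

\section{Introduction}\label{sec:intro}

Let $E$ be a set of $n$ elements. A function $u\colon 2^E\to\R\cup\{-\infty\}$ is \emph{\Mn-concave} if, for all $Y,Z\subseteq E$ and $e\in Y\setminus Z$,
\begin{equation}\label{eq:exc}
u(Y)+u(Z)\le\max\Bigl\{u(Y-e)+u(Z+e),\ \max_{z\in Z\setminus Y}\bigl(u(Y-e+z)+u(Z+e-z)\bigr)\Bigr\}.
\end{equation}
In the \emph{valuated matroid intersection problem}, the input consists of two \Mn-concave functions $f_1,f_2$ with $f_1(\emptyset)=f_2(\emptyset)=0$, and the task is to maximize $f:=f_1+f_2$. We write $\opt$ for the maximum. A \emph{value query} returns $f_i(Z)$ for a given $i$ and $Z$. This is the form of the problem that corresponds to common independent sets. (In the form that corresponds to common bases, even finding a feasible solution amounts to exact matroid intersection.)

If $f_1$ is linear on the independent sets of one matroid, $f_2$ is zero on those of another, and both are $-\infty$ elsewhere, we obtain weighted matroid intersection with independence oracles. \Mn-concavity is also equivalent to the gross substitutes condition of Kelso--Crawford~\cite{KC82}, as shown by Fujishige--Yang~\cite{FY03}. The problem therefore contains welfare maximization in combinatorial auctions with gross substitutes buyers. With $-f_2$ as a production cost, it also contains the maximization of gains from trade in a two-sided market.

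\subsection{Previous Work}

\subparagraph*{Valuated Matroid Intersection.}
Valuated matroids were introduced by Dress--Wenzel~\cite{DW90}, and \Mn-concave functions by Murota--Shioura~\cite{MS99}; see~\cite{Murota03}. Murota~\cite{Murota96} proved a weight-splitting theorem for valuated matroid intersection and gave exact algorithms, which can be implemented with $O(nr^2)$ value queries for rank $r$ (see~\cite[Lemma~7]{IT20}). For a single function, the greedy algorithm finds a maximizer with $O(n^2)$ queries. Approximate versions of the greedy algorithm for a single gross substitutes function were analyzed by Kupfer--Qian--Balkanski--Singer~\cite{KQBS20}.

\subparagraph*{Gross Substitutes Markets.}
For $k$ buyers and $m$ items, the ascending auction of Kelso--Crawford~\cite{KC82} yields a fully polynomial approximation scheme for welfare (see~\cite{LLN06}). It works with exact demand sets, and the greedy algorithm takes $\Theta(m^2)$ value queries to compute one of them. Paes~Leme--Wong~\cite{PW20} computed an exact Walrasian equilibrium with $km+\tilde O(m^3)$ value queries.\footnote{The $\tilde O$ notation hides polylogarithmic factors.} This bound is cubic already for two buyers.

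\subparagraph*{Weighted Matroid Intersection.}
For linear weights, fast approximation schemes with independence oracles were developed by Chekuri--Quanrud~\cite{CQ16}, Quanrud~\cite{Quanrud24}, and Dudeja--Grilnberger~\cite{DG26}; see Ene--Nguyen~\cite{EN26} for exact algorithms. Blikstad--Tu~\cite{BT25} and Huang--Kobayashi~\cite{HK26} carried the matching auction of Assadi--Liu--Tarjan~\cite{ALT21} over to matroids and obtained nearly linear bounds in the unweighted case. Terao~\cite{Terao26} extended the auction of~\cite{HK26} to weights, obtaining a deterministic $(1-\eps)$-approximation with $O(n\eps^{-2}\log^2 n)$ independence queries.

\subsection{Our Results}

The auctions of~\cite{HK26,Terao26} are correct because matroids have the gross substitutes property. Their speed, however, comes from binary search in fundamental circuits, which is specific to linear weights. We show that the gross substitutes property alone suffices for a nearly linear bound. In the statements below, $0<\eps\le1/2$.

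\begin{theorem}\label{thm:main}
There is a deterministic algorithm for the valuated matroid intersection problem that finds a set $X$ with $f(X)\ge(1-\eps)\,\opt$ using $O(n\eps^{-13}\log^5(n/\eps))$ value queries.
\end{theorem}

The error is relative to $\opt$, which may be far smaller than $|f_1(X)|$ and $|f_2(X)|$. The number of queries does not depend on the function values. The dependence on $\eps$ improves when one of the functions is a matroid constraint.

\begin{theorem}\label{thm:matroid}
Let $f_1$ be \Mn-concave with $f_1(\emptyset)=0$, and let $(E,\cI)$ be a matroid. A $(1-\eps)$-approximate maximizer of $f_1$ over $\cI$ can be found deterministically with $O(n\eps^{-4}\log^2(n/\eps))$ value queries and $O(n\eps^{-2}\log^2(n/\eps))$ independence queries.
\end{theorem}

For linear weights, the bound of~\cite{Terao26} has a better dependence on $\eps$. The main new case of Theorem~\ref{thm:matroid} is the following.

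\begin{corollary}\label{cor:welfare}
Let $v_1,\dots,v_k$ be gross substitutes valuations on $m$ items with $v_i(\emptyset)=0$, and let $\opt$ be the maximum welfare. With $O(km\,\eps^{-4}\log^2(km/\eps))$ value queries, one can deterministically find disjoint bundles $X_1,\dots,X_k$ and item prices $P\ge0$ such that $\sum_i v_i(X_i)\ge(1-\eps)\,\opt$ and
\[
\sum_{i=1}^k\Bigl(\max_Z\bigl(v_i(Z)-P(Z)\bigr)-\bigl(v_i(X_i)-P(X_i)\bigr)\Bigr)+P(\text{unsold items})\le\eps\,\opt .
\]
\end{corollary}

For fixed $\eps<1/5$ and $k\ge2$, this is optimal among deterministic algorithms up to the logarithmic factors (Proposition~\ref{prop:lower}). Finally, each element may be available in exponentially many units.

\begin{theorem}\label{thm:lattice}
Let $f_1,f_2\colon\{0,\dots,U\}^E\to\R\cup\{-\infty\}$ be \Mn-concave with $f_1(0)=f_2(0)=0$. A $(1-\eps)$-approximate maximizer of $f_1+f_2$ can be found deterministically with $n\cdot\poly(\eps^{-1},\log(nU))$ value queries.
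\end{theorem}

This includes the weighted intersection of two integral polymatroids given by membership oracles.

\subparagraph*{Technical Overview.}
From~\cite{HK26,Terao26} we take the general plan. A buyer Alice and a seller Bob maintain a tentative trade $X$. In each round Alice scans the elements and bids for additional ones, Bob quotes prices and cancels old trades, and prices only rise. In those papers Bob's quote is exact: it is the lowest price in a fundamental circuit. For a general $f_2$, the direct computation of an exact quote tries all $|X|$ exchanges. Rounding $f_2$ to a few values does not help, because it destroys~\eqref{eq:exc}.

We let Bob quote from a family of \emph{spanning sets}, one for each threshold on marginal values. These sets are built by the threshold greedy algorithm of Badanidiyuru--Vondr\'ak~\cite{BV14}, and they then grow independently of each other, as in the sieve of~\cite{BMKK14}. The resulting quotes are never too low, so every accepted bid increases Bob's profit. They may be too high, however. If Alice believed them, Bob could be left wanting to sell many elements that she will never ask for again.

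Our remedy is that a declined bid raises the price by only a small fraction $\lambda$ of the bid increment. Over $T$ rounds, the progress from declined bids is proportional to $\lambda T$. The key estimate, Lemma~\ref{lem:overquote}, implies that the total damage from wrong quotes is only $O(\lambda\sqrt T)\cdot\opt$. For suitable $\lambda$ and $T$, the former is large and the latter is small.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

\paragraph*{Basic Notation.}
We abbreviate $Z\cup\{e\}$ and $Z\setminus\{e\}$ to $Z+e$ and $Z-e$. A vector $p\in\R^E$ is identified with the set function $p(Z)=\sum_{e\in Z}p(e)$, and $\chi_Z$ is the characteristic vector of $Z$. Logarithms are natural.

\paragraph*{\Mn-Concave Functions.}
All \Mn-concave functions $u$ in this paper satisfy $u(\emptyset)=0$. Let $\dom u:=\{Z\mid u(Z)>-\infty\}$. We write $u(e):=u(\{e\})$, and $u(e\mid Z):=u(Z+e)-u(Z)$ for $Z\in\dom u$ and $e\notin Z$. Applying~\eqref{eq:exc} to nested sets shows that $\dom u$ is closed under taking subsets and that $u$ is \emph{submodular}, that is, $u(e\mid Z)$ does not increase when $Z$ grows. \Mn-concavity is preserved by adding a vector, by restricting the ground set, and by the contraction $Z\mapsto u(X\cup Z)-u(X)$ for $X\in\dom u$.

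\paragraph*{Valuated Matroid Intersection.}
For $p\in\R^E$, define
\[
V_1(p):=\max_{Z\subseteq E}\bigl(f_1(Z)-p(Z)\bigr),\qquad V_2(p):=\max_{Z\subseteq E}\bigl(f_2(Z)+p(Z)\bigr).
\]
Both functions are convex, $V_1$ is non-increasing, and $V_2$ is non-decreasing. Evaluating them at an optimal set gives the weight-splitting bound
\begin{equation}\label{eq:weak}
\opt\le V_1(p)+V_2(p).
\end{equation}
We make two assumptions without loss of generality.
\begin{itemize}[leftmargin=*]
\item $f_1(e)$ and $f_2(e)$ are finite for all $e$. Any other element lies in no feasible set and can be deleted. It can be given a price at which it affects neither $V_1$ nor $V_2$.
\item $W:=\max_e f(e)$ is positive. Otherwise, by submodularity, $\emptyset$ is optimal and the prices $p(e)=-f_2(e)$ satisfy $V_1(p)=V_2(p)=0$.
\end{itemize}
Note that $W\le\opt$.

\subsection{Basic Properties}

Let $u$ be \Mn-concave. The first lemma is the well-known submodularity of the indirect utility~\cite{AM02,Murota03}. We include its short proof.

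\begin{lemma}\label{lem:sub}
Let $V(p):=\max_Z(u(Z)+p(Z))$. If $a,b\ge0$ have disjoint supports, then
\[
V(p+a+b)-V(p+b)\le V(p+a)-V(p).
\]
\end{lemma}
\begin{proof}
By telescoping, we may assume that $a$ and $b$ are supported on single elements $x\neq y$. Let $Y$ attain $V(p+a+b)$ and let $Z$ attain $V(p)$. It suffices to find sets $Z_a,Z_b$ whose values at $p+a$ and $p+b$, respectively, sum to at least $V(p+a+b)+V(p)$. If $x\notin Y\setminus Z$, take $Z_a=Z$ and $Z_b=Y$. Otherwise, apply~\eqref{eq:exc} to $Y,Z,x$. Let $Z_a$ be the resulting set that contains $x$, and let $Z_b\supseteq Y-x$ be the other one.
\end{proof}

For $\tau\ge0$, we call a set $B\in\dom u$ \emph{$\tau$-spanning for $u$} if $u(e\mid B)\le\tau$ for every $e\notin B$. By submodularity, every superset of $B$ in $\dom u$ is then also $\tau$-spanning. The next two lemmas show that a spanning set, which need not be optimal in any sense, gives information about all other sets.

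\begin{lemma}\label{lem:insert}
Let $B$ be $\tau$-spanning for $u$, let $e\notin B$ with $B+e\in\dom u$, and let $Z\in\dom u$. Then there is a set $Z'\supseteq(Z\cap B)+e$ with $u(Z')\ge u(Z)+u(e\mid B)-\tau$.
\end{lemma}
\begin{proof}
If $e\in Z$, take $Z'=Z$. Otherwise, apply~\eqref{eq:exc} to $B+e,Z,e$. Either $u(Z+e)\ge u(Z)+u(e\mid B)$, or some $z\in Z\setminus B$ satisfies $u(Z+e-z)\ge u(Z)+u(e\mid B)-u(z\mid B)$, where $u(z\mid B)\le\tau$.
\end{proof}

The following is a form of the augmentation property of \Mn-concave functions (cf.~\cite{MS99}).

\begin{lemma}\label{lem:size}
Let $B$ be $\tau$-spanning for $u$, and let $Z\in\dom u$ with $|Z|>|B|$. Then $u(z\mid Z-z)\le\tau$ for some $z\in Z$.
\end{lemma}
\begin{proof}
Subtracting $\tau\chi_E$ from $u$, we may assume $\tau=0$. Call $C\in\dom u$ \emph{blocking} if $|C|<|Z|$ and $u(C+z)\le u(C)$ for all $z\in Z\setminus C$. The set $B$ is blocking. Choose a blocking set $C$ that minimizes $|C\setminus Z|$.

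Suppose that there is $y\in C\setminus Z$. Let $C'$ have maximum value among $C-y$ and the sets $C-y+z$ with $z\in Z\setminus C$. Any $z'\in Z\setminus C'$ lies outside $C$, so~\eqref{eq:exc} for $C'+z',C,z'$ gives
\[
u(C'+z')+u(C)\le\max\{u(C')+u(C+z'),\ u(C'+y)+u(C-y+z')\}.
\]
Since $C$ is blocking, $u(C+z')\le u(C)$ and $u(C'+y)\le u(C)$. By the choice of $C'$, we have $u(C-y+z')\le u(C')$. Hence $u(C'+z')\le u(C')$. Thus $C'$ is blocking, contradicting the choice of $C$.

Therefore $C\subsetneq Z$, and any $z\in Z\setminus C$ satisfies $u(z\mid Z-z)\le u(z\mid C)\le0$.
\end{proof}

\section{The Algorithm}\label{sec:algo}

From now on $\eps\le1/10$, and we aim at the ratio $1-5\eps$. The algorithm has a number of rounds $T$, a damping factor $\lambda\in(0,1]$, and an accuracy $\eta>0$, which are required to satisfy
\begin{equation}\label{eq:req}
\eta\le\lambda\eps^2/8,\qquad T\ge20\,\lambda^{-1}\eps^{-2}\log(n/\eps).
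\end{equation}
For Theorem~\ref{thm:main} we use the following values, which satisfy~\eqref{eq:req}:
\begin{equation}\label{eq:param}
K:=\lceil640\,\eps^{-3}\log(n/\eps)\rceil,\qquad T:=K^2,\qquad\lambda:=\frac{\eps}{32K},\qquad\eta:=\frac{\eps}{4K^2}.
\end{equation}

\subsection{Thresholds and Quotes}

Let $\tau_j:=W(1+\eta)^{-j}$, and let $L=O(\eta^{-1}\log(n/\eta))$ be the least integer with $n\tau_L\le\eta W$. For a family $\mathbf B=(B_0,\dots,B_L)$ of sets, not necessarily nested, define
\[
\cost(\mathbf B):=\sum_{j=1}^L(\tau_{j-1}-\tau_j)\,|B_j|.
\]
If $\emptyset=B_0\subseteq\dots\subseteq B_L$, then telescoping gives
\begin{equation}\label{eq:chain}
\cost(\mathbf B)\le(1+\eta)\sum_{j=1}^L\tau_j\,|B_j\setminus B_{j-1}|.
\end{equation}
The next lemma is our tool for bounding $V_1$ and $V_2$ from above.

\begin{lemma}\label{lem:cover}
Let $u$ be \Mn-concave on at most $n$ elements, and let $\alpha\ge1$. If $B_0=\emptyset$ and $B_j$ is $\alpha\tau_j$-spanning for $u$ for each $j=0,\dots,L$, then $\max_Z u(Z)\le\alpha\,(\cost(\mathbf B)+\eta W)$.
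\end{lemma}
\begin{proof}
For $s\ge1$, let $j(s)$ be the largest $j$ with $|B_j|<s$. By Lemma~\ref{lem:size}, every set of size $s$ in $\dom u$ has an element whose removal decreases the value by at most $\alpha\tau_{j(s)}$. Removing elements one at a time, we obtain $\max u\le\alpha\sum_{s=1}^n\tau_{j(s)}$. Since $|B_j|\ge s$ for all $j>j(s)$,
\[
\tau_{j(s)}\le\tau_L+\sum_{j\,:\,|B_j|\ge s}(\tau_{j-1}-\tau_j).
\]
The sum of the right-hand side over $s=1,\dots,n$ is $n\tau_L+\cost(\mathbf B)$.
\end{proof}

Suppose that $u(e)\le W$ for all $e\in Z$. The threshold greedy algorithm $\Greedy(u,Z)$ starts with $B=\emptyset$. For $j=1,\dots,L$, it scans $Z\setminus B$ and adds each scanned $e$ with $u(e\mid B)>\tau_j$ to $B$. It returns the chain $\mathbf B$, where $B_0=\emptyset$ and $B_j$ is the set after scan $j$. This takes $O(nL)$ queries. Each $B_j$ is $\tau_j$-spanning for the restriction of $u$ to $Z$, and~\eqref{eq:chain} gives
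\begin{equation}\label{eq:greedy}
0\le\cost(\mathbf B)\le(1+\eta)\,u(B_L).
\end{equation}

Bob keeps a family $\mathbf B$ of sets in $\dom f_2$ with $B_0=\emptyset$. His \emph{quote} for an element $e$ is
\begin{equation}\label{eq:quote}
c(e):=\min\{\tau_j-f_2(e\mid B_j)\mid 0\le j\le L,\ e\notin B_j\}.
\end{equation}
This is the highest price of $e$ at which $e$ violates none of the spanning conditions. The term $j=0$ shows that $c(e)\le W-f_2(e)$.

\subsection{Algorithm Description}

Algorithm~\ref{alg:main} maintains a set $X$ and two price vectors. Alice evaluates sets by $f_1-p$, and Bob evaluates them by $f_2+\pi$. An iteration of the loop over $t$ is a \emph{round}, and an iteration of the loop over $i$ is a \emph{pass}. Every scan may use any order.

\begin{algorithm}[t]
\caption{Auction for Valuated Matroid Intersection}\label{alg:main}
\KwInput{\Mn-concave functions $f_1,f_2$ on $2^E$}
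\KwOutput{A set $X\subseteq E$ and a price vector $p$}
$X\gets\emptyset$, and $p(e),\pi(e)\gets-f_2(e)$ for all $e\in E$\;
\For{$t\gets1$ \KwTo $T$}{
  $\mathbf B\gets\Greedy(f_2+\pi,E)$\label{line:init}\;
  $S,S_0\gets X$ and $A,R\gets\emptyset$\;
  \For{$i\gets1$ \KwTo $L$}{
    \ForEach{$e\in E\setminus(S\cup R)$}{
      \If{$f_1(e\mid S)-p(e)>\tau_i$\label{line:bid}}{
        $\sigma(e)\gets\tau_i$\;
        \eIf{$c(e)<p(e)+\eps\sigma(e)$}{
          Add $e$ to $A$ and to $S$, and set $\pi(e)\gets p(e)+2\eps\sigma(e)$\;
          Add $e$ to every $B_j$ with $e\notin B_j$ and $f_2(e\mid B_j)+\pi(e)>\tau_j$\label{line:insert}\;
        }{
          Add $e$ to $R$, and increase $p(e)$ and $\pi(e)$ by $\lambda\eps\sigma(e)$\;
        }
      }
    }
    \ForEach{$e\in R\setminus S$}{
      Add $e$ to $S$ if $f_1(e\mid S)-p(e)>\tau_i$\label{line:fill}\;
    }
    $S_i\gets S$\;
  }
  $Q\gets\sum_{i=1}^L\tau_i\,|S_i\setminus S_{i-1}|$, and record the triple $(Q,X,p)$\label{line:record}\;
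  $\mathbf B\gets\Greedy(f_2+\pi,X\cup A)$\label{line:select}\;
  Set $p(e),\pi(e)\gets c(e)$ for all $e\in(X\cup A)\setminus B_L$, and then $X\gets B_L$\label{line:evict}\;
}
\Return{$(X,p)$ from a recorded triple with the smallest $Q$}\;
\end{algorithm}

In a round, Alice extends $X$ to a set $S$ by the threshold greedy rule. The first time she wants an element $e$ (Line~\ref{line:bid}), she \emph{bids} for it, with an increment proportional to its \emph{level} $\sigma(e)$. The bid is either \emph{accepted} ($e\in A$) or \emph{declined} ($e\in R$). She may still put a declined element into $S$ (Line~\ref{line:fill}). Such an element is not traded; it serves only to keep $S$ spanning. The number $Q$ estimates how much Alice could gain by extending $X$. Finally, Bob selects the new $X$ from $X\cup A$, and the other elements of $X\cup A$ are \emph{evicted}.

Each element receives at most one bid per round. The sets $X$, $A$, and $R$ are disjoint during the passes, and $X\cup A\subseteq S\in\dom f_1$. Also, $\sigma(A)\le Q$.

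\section{Analysis}\label{sec:analysis}

For $X\in\dom f_1$, let $V_1(p;X):=\max_{Z\supseteq X}(f_1(Z)-p(Z))$. Between rounds, we track the \emph{utilities} and the \emph{regrets} of the two players:
\begin{align*}
u_1&:=f_1(X)-p(X), & \rho_1&:=V_1(p)-V_1(p;X),\\
u_2&:=f_2(X)+\pi(X), & \rho_2&:=V_2(\pi)-u_2.
\end{align*}
Initially all four are zero, since $V_2(\pi)=0$ by submodularity. Submodularity also gives $V_1(p)\le nW$ initially.

When a round is fixed, a star marks a value at its beginning and a prime marks a value at its end. Let $d(e):=\eps\sigma(e)$ for $e\in R$ and $d(e):=0$ otherwise. The triple recorded in the round is $(Q,X^*,\bar p)$, where $\bar p:=p^*+\lambda d$.

\subsection{Useful Properties}

\begin{observation}\label{obs:basic}
The following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The vectors $p$ and $\pi$ never decrease, and $-f_2(e)\le p(e)\le\pi(e)\le W-f_2(e)$ for all $e$. If $e$ receives a bid in a round, then $p^*(e)+\sigma(e)\le W-f_2(e)$.
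\item Between rounds, $\pi=p$ outside $X$ and $\pi=p+2\eps\sigma$ on $X$.
\item Between rounds, $0\le\sigma(X)\le u_1\le\frac54\opt$ and $0\le u_2\le\opt$.
\end{enumerate}
\end{observation}
\begin{proof}
Part~(b) is immediate from the updates. We prove~(a) by induction. At a bid, $p^*(e)+\sigma(e)<f_1(e\mid S)\le f_1(e)\le W-f_2(e)$, and the prices of $e$ rise by at most $\sigma(e)$. At an eviction, the spanning property of the chain from Line~\ref{line:select} gives $\pi(e)\le c(e)$, and we know that $c(e)\le W-f_2(e)$. In particular, the calls to \Greedy\ are valid and $B_0$ stays empty.

For~(c), order $X=\{x_1,\dots,x_s\}$ by the time of the last acceptance. When $x_l$ was last accepted, $S$ contained $x_1,\dots,x_{l-1}$. Neither $p(x_l)$ nor $\sigma(x_l)$ has changed since then. By submodularity, $f_1(x_l\mid\{x_1,\dots,x_{l-1}\})-p(x_l)>\sigma(x_l)$. Summing over $l$ gives $u_1\ge\sigma(X)$. We have $u_2\ge0$ by~\eqref{eq:greedy}. The upper bounds follow from
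\[
\opt\ge f(X)=u_1+u_2-2\eps\sigma(X)\ge(1-2\eps)u_1+u_2.\qedhere
\]
\end{proof}

\subsection{Alice's Progress in One Round}

The next lemma shows that declined bids decrease $V_1$. It also shows that Alice's regret grows only in proportion to the accepted bids, no matter how many declined elements she puts into $S$.

\begin{lemma}\label{lem:alice}
In every round, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $Q\le V_1(\bar p)\le u_1^*+\rho_1^*+(1+\eta)Q+\eta\,\opt$.
\item $V_1(p^*)-V_1(\bar p)\ge\lambda\eps\,(Q-\sigma(A))-\eta Q-\eta\,\opt$.
\item $\rho_1'\le\rho_1^*+\eta\,\sigma(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho(p,X):=V_1(p)-V_1(p;X)$. Suppose that $q\ge p$ and that $q=p$ on $X$. Apply Lemma~\ref{lem:sub} to $f_1$ at the point $-q$, with $a=q-p$ and $b=M\chi_X$ for large $M$. This gives $V_1(p;X)-V_1(q;X)\le V_1(p)-V_1(q)$, that is,
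\begin{equation}\label{eq:regret}
\rho(q,X)\le\rho(p,X).
\end{equation}
In particular, $\rho(\bar p,X^*)\le\rho_1^*$.

Let $u:=f_1-\bar p$. The set $S_0$ is $\tau_0$-spanning for $u$, because $\bar p(e)\ge-f_2(e)$. For $i\ge1$, every $e\notin S_i$ failed the test in Line~\ref{line:bid} or Line~\ref{line:fill} of pass $i$, for a subset of $S_i$ and a price at most $\bar p(e)$. Hence $S_i$ is $\tau_i$-spanning for $u$. Applying Lemma~\ref{lem:cover} and~\eqref{eq:chain} to the contraction of $u$ by $X^*$ and the chain $(S_i\setminus X^*)_i$, we obtain
\begin{equation}\label{eq:up}
V_1(\bar p;X^*)\le u_1^*+(1+\eta)Q+\eta\,\opt .
\end{equation}
An element $e$ that enters $S$ in pass $i$ already has the price $\bar p(e)$, so $u(e\mid S)>\tau_i$ at that time. Thus $u(S_L)\ge u_1^*+Q\ge Q$. Together with~\eqref{eq:up} and $\rho(\bar p,X^*)\le\rho_1^*$, this proves~(a).

An element of $R$ that enters $S$ in pass $i$ has level at least $\tau_i$. Hence $d(S_L)\ge\eps(Q-\sigma(A))$, and
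\[
V_1(p^*;X^*)\ge u(S_L)+\lambda d(S_L)\ge u_1^*+Q+\lambda\eps\,(Q-\sigma(A)).
\]
Subtracting~\eqref{eq:up} and using $\rho(\bar p,X^*)\le\rho_1^*$ proves~(b).

For~(c), start with a set $Z\supseteq X^*$ attaining $V_1(\bar p;X^*)$, and insert the elements of $A$ in the order of acceptance as follows. Let $e$ be accepted in pass $i$, and consider the set $S$ just before $e$ is added. It contains $X^*$ and all earlier elements of $A$. It is $\tau_{i-1}$-spanning for $u$ since it contains $S_{i-1}$, and $u(e\mid S)>\tau_i$. By Lemma~\ref{lem:insert}, we can insert $e$ into $Z$ while keeping $Z\cap S$, at a loss of at most $\tau_{i-1}-\tau_i=\eta\sigma(e)$. Therefore $\rho(\bar p,X^*\cup A)\le\rho_1^*+\eta\sigma(A)$. Finally, $X'\subseteq X^*\cup A$, and $p'\ge\bar p$ with equality on $X'$. By~\eqref{eq:regret},
\[
\rho_1'=\rho(p',X')\le\rho(\bar p,X')\le\rho(\bar p,X^*\cup A).\qedhere
\]
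\end{proof}

\subsection{Bob's Progress in One Round}

We separate the two kinds of price increases. Let $\tilde\pi:=\pi'-\lambda d$. This vector is obtained from $\pi^*$ by applying only the acceptances and the evictions. Thus $\tilde\pi\ge\pi^*$, with equality outside $X^*\cup A$. The damage caused by the declined bids is measured by
\[
\xi:=V_2(\pi^*+\lambda d)-V_2(\pi^*).
\]

\begin{lemma}\label{lem:bob}
In every round,
\[
V_2(\pi^*)+\eps\sigma(A)\le V_2(\tilde\pi)\le u_2'+\rho_2^*+2\eta\,\opt
\qquad\text{and}\qquad
\rho_2'\le\rho_2^*+\xi+2\eta\,\opt .
\]
\end{lemma}
\begin{proof}
During the passes, let $\hat\pi$ be obtained from $\pi^*$ by applying only the acceptances so far. By Lines~\ref{line:init} and~\ref{line:insert}, before each bid, each $B_j$ is $\tau_j$-spanning for $f_2+\hat\pi$. Just before $e$ is accepted, $\hat\pi(e)=p(e)$, and~\eqref{eq:quote} gives an index $j$ with $e\notin B_j$ and
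\[
f_2(e\mid B_j)+\hat\pi(e)>\tau_j-\eps\sigma(e).
\]
Applying Lemma~\ref{lem:insert} to a maximizer of $f_2+\hat\pi$, we find a set that contains $e$ and has value at least $V_2(\hat\pi)-\eps\sigma(e)$. The acceptance raises $\hat\pi(e)$ by $2\eps\sigma(e)$, so it raises $V_2(\hat\pi)$ by at least $\eps\sigma(e)$. Since $\hat\pi\le\tilde\pi$, the first inequality follows.

Let $Y:=X^*\cup A$ and $V_2^Y(q):=\max_{Z\subseteq Y}(f_2(Z)+q(Z))$. Apply Lemma~\ref{lem:sub} to $f_2$ at the point $\pi^*-b$, with $a=\tilde\pi-\pi^*$ and $b=M\chi_{E\setminus Y}$ for large $M$. This gives
\[
V_2(\tilde\pi)\le V_2^Y(\tilde\pi)+V_2(\pi^*)-V_2^Y(\pi^*)\le V_2^Y(\tilde\pi)+\rho_2^*.
\]
By~\eqref{eq:quote}, the sets computed in Line~\ref{line:select} remain spanning within $Y$ when the evicted prices are raised to their quotes. Hence Lemma~\ref{lem:cover} and~\eqref{eq:greedy} give $V_2^Y(\tilde\pi)\le(1+\eta)u_2'+\eta W\le u_2'+2\eta\,\opt$. This proves the second inequality.

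Finally, $\tilde\pi-\pi^*$ and $\lambda d$ have disjoint supports, so $V_2(\pi')\le V_2(\tilde\pi)+\xi$ by Lemma~\ref{lem:sub}. The bound on $\rho_2'$ follows.
\end{proof}

We now show that Bob's quotes are accurate in aggregate in every round in which he accepts little.

\begin{lemma}\label{lem:overquote}
In every round and for every $\gamma\in[\eta,1]$,
\[
\xi\le\lambda\Bigl(3\gamma\,V_2(\pi^*)+2\gamma\,\opt+\frac{4\eps\,\sigma(A)}{\gamma}\Bigr).
\]
\end{lemma}
\begin{proof}
By convexity, $\xi\le\lambda\,(V_2(\pi^*+d)-V_2(\pi^*))$. To bound $V_2(\pi^*+d)$, we look at each $B_j$ at a different moment. Let $\mathbf B^*$ be the chain computed in Line~\ref{line:init}. The bids of the round arrive in non-increasing order of level. Let $\hat B_j$ be the set $B_j$ immediately after the last bid whose level $\sigma$ satisfies $\eps\sigma>\gamma\tau_j$, and let $\hat B_j:=B_j^*$ if there is no such bid. Note that $\hat B_0=\emptyset$.

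We claim that $\hat B_j$ is $(1+\gamma)\tau_j$-spanning for $f_2+\pi^*+d$. Let $e\notin\hat B_j$.
\begin{itemize}[leftmargin=*]
\item Suppose that $d(e)\le\gamma\tau_j$. Since $B_j^*\subseteq\hat B_j$, we have $f_2(e\mid\hat B_j)+\pi^*(e)\le\tau_j$, and the claim follows.
\item Suppose that $d(e)>\gamma\tau_j$. Then $e$ was declined at a moment when $B_j\subseteq\hat B_j$. At that moment, $\pi^*(e)+d(e)\le c(e)\le\tau_j-f_2(e\mid B_j)\le\tau_j-f_2(e\mid\hat B_j)$.
\end{itemize}

Every $e\in\hat B_j\setminus B_j^*$ belongs to $A$ and satisfies $\tau_j<\eps\sigma(e)/\gamma$. For a fixed $e$, the sum of $\tau_{j-1}-\tau_j$ over the indices $j\ge1$ satisfying this inequality is at most $(1+\eta)\eps\sigma(e)/\gamma$. Also, $\cost(\mathbf B^*)\le(1+\eta)V_2(\pi^*)$ by~\eqref{eq:greedy}. Lemma~\ref{lem:cover} now yields
\[
V_2(\pi^*+d)\le(1+\gamma)(1+\eta)\Bigl(V_2(\pi^*)+\frac{\eps\sigma(A)}{\gamma}\Bigr)+(1+\gamma)\eta W.
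\]
Since $(1+\gamma)(1+\eta)\le1+3\gamma\le4$ and $(1+\gamma)\eta W\le2\gamma\,\opt$, the lemma follows.
\end{proof}

\subsection{Approximation Ratio}

Let $a_t$ and $\xi_t$ be the values of $\sigma(A)$ and $\xi$ in round $t$. We first add up Bob's errors.

\begin{lemma}\label{lem:total}
With the parameters~\eqref{eq:param}, the following hold.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item\label{B1} $\eps\sum_{t=1}^Ta_t\le2\,\opt$.
\item\label{B2} In every round with $\sigma(A)\le\eps\,\opt$, we have $V_2(\bar p)\le u_2^*+\eps\,\opt$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that every round starts with $\rho_2\le\eps\,\opt$. This holds for round~$1$. Suppose that it holds for rounds $1,\dots,t$. In each of them, Lemma~\ref{lem:bob} and Observation~\ref{obs:basic}(c) give
\[
V_2(\pi^*)+\eps\sigma(A)\le V_2(\tilde\pi)\le(1+\eps+2\eta)\,\opt\le2\,\opt .
\]
Since $V_2(\pi)$ is initially zero and $\tilde\pi\le\pi'$, it follows that $\eps\sum_{s\le t}a_s\le2\,\opt$. Lemma~\ref{lem:overquote} with $\gamma=1/K$ then gives
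\[
\sum_{s\le t}\xi_s\le\lambda\Bigl(\frac{8T}{K}+8K\Bigr)\opt=16\lambda K\,\opt=\frac\eps2\,\opt .
\]
Since $2\eta T=\eps/2$, the last inequality of Lemma~\ref{lem:bob}, summed over the earlier rounds, shows that in round $t$
\[
\rho_2^*+\xi+2\eta\,\opt\le\sum_{s\le t}(\xi_s+2\eta\,\opt)\le\eps\,\opt .
\]
Hence $\rho_2'\le\eps\,\opt$, which completes the induction. The case $t=T$ gives~\ref{B1}. Moreover, $\bar p\le\pi^*+\lambda d$, so $V_2(\bar p)\le u_2^*+\rho_2^*+\xi\le u_2^*+\eps\,\opt$ in every round. This gives~\ref{B2}.
\end{proof}

The final step uses only~\ref{B1} and~\ref{B2} from Bob's side, which allows us to reuse it in Section~\ref{sec:matroid}.

\begin{proposition}\label{prop:ratio}
If~\eqref{eq:req}, \ref{B1}, and~\ref{B2} hold, then the output $(X,p)$ satisfies
\[
\opt\le V_1(p)+V_2(p)\le f(X)+5\eps\,\opt .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:alice}(c) and~\ref{B1}, we always have $\rho_1\le2\eta\,\opt/\eps\le\eps\,\opt/4$.

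We first show that some round has $Q\le\eps\,\opt$. Suppose not. A round with $\sigma(A)>Q/2$ has $\sigma(A)>\eps\,\opt/2$, so by~\ref{B1} there are at most $4\eps^{-2}$ such rounds. Consider a round with $\sigma(A)\le Q/2$. By~\eqref{eq:req} and $\opt<Q/\eps$, both $\eta Q$ and $\eta\,\opt$ are at most $\lambda\eps Q/8$. Lemma~\ref{lem:alice} and Observation~\ref{obs:basic}(c) therefore give
\[
V_1(p^*)-V_1(\bar p)\ge\frac{\lambda\eps Q}{4}
\qquad\text{and}\qquad
V_1(\bar p)\le\frac32\,\opt+2Q\le\frac{2Q}{\eps}.
\]
Thus $V_1(p^*)\ge(1+\lambda\eps^2/8)\,V_1(\bar p)$. The value $V_1(p)$ never increases and is initially at most $n\cdot\opt$. In the last round, $V_1(\bar p)\ge Q>\eps\,\opt$. Hence the number of rounds with $\sigma(A)\le Q/2$ is less than
\[
\frac{\log(n/\eps)}{\log(1+\lambda\eps^2/8)}\le16\,\lambda^{-1}\eps^{-2}\log(n/\eps).
\]
In total, $T<20\,\lambda^{-1}\eps^{-2}\log(n/\eps)$, contradicting~\eqref{eq:req}.

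The output is therefore the pair $(X^*,\bar p)$ of a round with $\sigma(A)\le Q\le\eps\,\opt$. In this round, Lemma~\ref{lem:alice}(a) gives $V_1(\bar p)\le u_1^*+\frac32\eps\,\opt$, and~\ref{B2} gives $V_2(\bar p)\le u_2^*+\eps\,\opt$. By Observation~\ref{obs:basic},
\[
u_1^*+u_2^*=f(X^*)+2\eps\sigma(X^*)\le f(X^*)+\tfrac52\eps\,\opt .
\]
Combining these three bounds with~\eqref{eq:weak} completes the proof.
\end{proof}

\section{Query Complexity}\label{sec:query}

\subsection{Two Valuated Matroids}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} for the accuracy $\eps/5$, with the parameters~\eqref{eq:param}. By Lemma~\ref{lem:total} and Proposition~\ref{prop:ratio}, the output satisfies $f(X)\ge(1-\eps)\,\opt$.

In a round, the two calls to \Greedy\ and Alice's tests use $O(nL)$ queries. Each element receives at most one bid and is evicted at most once, and each of these events costs $O(L)$ queries. The total is $O(nLT)$. Since $T=K^2$ and $L=O(K^2\eps^{-1}\log(n/\eps))$, this is $O(n\eps^{-13}\log^5(n/\eps))$.
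\end{proof}

\subsection{A Matroid Constraint}\label{sec:matroid}

Suppose that $f_2$ is zero on $\cI$ and $-\infty$ elsewhere. Bob can then use the exact quotes of~\cite{HK26,Terao26}, and no damping is needed.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Replace $\eps$ by $\eps/5$, and let $\lambda:=1$, $\eta:=\eps^2/8$, and $T:=\lceil20\eps^{-2}\log(n/\eps)\rceil$. These values satisfy~\eqref{eq:req}. Instead of $\mathbf B$, Bob keeps one independent set $B\subseteq X\cup A$, and we change his steps as follows.
\begin{itemize}[leftmargin=*]
\item Line~\ref{line:init} sets $B\gets X$.
\item If $B+e\in\cI$, then $c(e):=0$, and Line~\ref{line:insert} sets $B\gets B+e$. Otherwise, let $z\in B$ minimize $\pi(z)$ subject to $B+e-z\in\cI$. Then $c(e):=\pi(z)$, and Line~\ref{line:insert} sets $B\gets B+e-z$.
\item Lines~\ref{line:select} and~\ref{line:evict} set $p(e)\gets\pi(e)$ for $e\in(X\cup A)\setminus B$, and then $X\gets B$.
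\end{itemize}
Prices start at zero and never decrease, so $u_2=\pi(X)\ge0$. The rest of the proof of Observation~\ref{obs:basic} and the proof of Lemma~\ref{lem:alice} are unaffected.

We claim that $B$ is always a $\pi$-maximum independent set. This holds initially. Suppose that it holds before a bid for $e$, and note that $e\notin B$. Let $Z\in\cI$ contain $e$, and apply~\eqref{eq:exc} to $f_2+\pi$ and $Z,B,e$. By the maximality of $B$, the weight of $Z$ is at most that of an independent set of the form $B+e$ or $B+e-z$. Hence the best independent set containing $e$ has weight $\pi(B)+\pi(e)-c(e)$. It follows that a declined bid, after which $\pi(e)\le c(e)$, keeps $B$ optimal and does not change $V_2(\pi)$. After an accepted bid, the updated $B$ is optimal, and $V_2(\pi)$ has increased by an amount between $\eps\sigma(e)$ and $2\eps\sigma(e)$.

At the end, $V_2(\pi)=u_2\le\opt$, which gives~\ref{B1}. In each round, $V_2(\bar p)\le V_2(\pi')\le u_2^*+2\eps\sigma(A)$, which gives~\ref{B2}. Thus Proposition~\ref{prop:ratio} applies.

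Alice makes $O(nLT)=O(n\eps^{-4}\log^2(n/\eps))$ value queries. For each of the at most $nT$ bids, $z$ is found with $O(\log n)$ independence queries by the binary search of~\cite{Nguyen19,CLSSW19}: sort $B$ by decreasing $\pi$, and take the last element of the shortest prefix that spans $e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Let $E$ be the set of pairs $(i,j)$ of a buyer and an item. For $Z\subseteq E$, let $Z_i:=\{j\mid(i,j)\in Z\}$ and $f_1(Z):=\sum_iv_i(Z_i)$. Each $v_i$ is \Mn-concave~\cite{FY03}, and hence so is $f_1$. Let $\cI$ be the partition matroid that allows one pair per item. The algorithm uses only marginal values of $f_1$, and each of them costs two queries to a single buyer.

Let $(X,p)$ be the output, and set $P(j):=\max_ip(i,j)\ge0$. Then $V_2(p)=\sum_jP(j)$ and $\sum_i\max_Z(v_i(Z)-P(Z))\le V_1(p)$. Both assertions follow from $\opt\le V_1(p)+V_2(p)\le\sum_iv_i(X_i)+\eps\,\opt$, which is Proposition~\ref{prop:ratio} for the accuracy $\eps/5$.
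\end{proof}

A standard dimension argument shows that the factor $km$ cannot be avoided.

\begin{proposition}\label{prop:lower}
For $k\ge2$, every deterministic algorithm that approximates the maximum welfare with a ratio greater than $4/5$ makes more than $k(m/2-2)$ value queries on some instance with additive valuations.
\end{proposition}
\begin{proof}
Run the algorithm on the valuations $v_i(Z)=|Z|$, and suppose that buyer $i$ is queried at most $m/2-2$ times. Consider the vectors $y\in[-1,1]^m$ that sum to zero on each set queried for $i$, on the output bundle $X_i$, and on the set of all items. They form a nonempty polytope defined by at most $m/2$ equations, so a vertex $y$ has at least $m/2$ coordinates equal to $\pm1$. Its positive coordinates therefore sum to at least $m/4$. Replacing $v_i(Z)$ by $|Z|+y(Z)$ does not change the run, and the output still has welfare at most $m$. Giving the items with $y(j)>0$ to buyer $i$ and the rest to another buyer yields at least $5m/4$.
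\end{proof}

\subsection{The Integer Lattice}

A function $u$ on $\{0,\dots,U\}^E$ is \Mn-concave if, for all $x,y$ and all $e$ with $x(e)>y(e)$,
\[
u(x)+u(y)\le\max_v\bigl(u(x-\chi_e+v)+u(y+\chi_e-v)\bigr),
\]
where $v$ ranges over $0$ and the unit vectors $\chi_z$ with $x(z)<y(z)$.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Replace each element by $U$ copies, and evaluate a set of copies at its vector of multiplicities. The resulting set functions satisfy~\eqref{eq:exc}. Indeed, let $Y\setminus Z$ contain a copy of $e$. If $Z\setminus Y$ also contains one, exchange the two. Otherwise $Y$ has more copies of $e$ than $Z$, and the displayed inequality provides the exchange.

We simulate Algorithm~\ref{alg:main} on the $nU$ copies, so that $T,L=\poly(\eps^{-1},\log(nU))$. Between rounds, a \emph{block} is a maximal set of copies of one element that agree in $p$, in $\pi$, and in membership in $X$. We choose the scanning orders so that the number of blocks stays small.

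Consider a block outside $X$ at the beginning of a round. The chain of Line~\ref{line:init} divides it into at most $L+1$ \emph{parts}, according to the sets $B_j$ that contain a copy. Alice scans the block contiguously, starting with the copies that lie in the fewest sets $B_j$. These memberships do not change before a copy receives a bid. By~\eqref{eq:quote}, at any moment the later copies have quotes at least as high as the current one. If a copy is declined, or fails the test in Line~\ref{line:bid}, then $S$ and $\mathbf B$ do not change, so all later copies of the block are treated in the same way. Thus, in each pass, a prefix of the copies without a bid is accepted, and the others are either all declined or all skipped. The copies that are not accepted in the round therefore end with a common price, and the accepted ones form at most $L$ groups, one per pass.

All evicted copies of an element receive the same price in Line~\ref{line:evict}, since they lie in no set of the new chain. By induction, after $t$ rounds each element has at most $t+1$ blocks outside $X$ and at most $Lt^2$ blocks inside $X$.

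It remains to process identical copies in bulk. In a scan of \Greedy\ or of Line~\ref{line:fill}, the copies taken from a group with a common price form a prefix, by submodularity. Its length is found by binary search. For the bids on one part in one pass, first find by binary search, for each $j$, the number $s_j$ of copies that Line~\ref{line:insert} would add to $B_j$ if all of them were accepted. After $s$ acceptances, $S$ has gained $s$ copies and $B_j$ has gained $\min\{s,s_j\}$. Alice's marginal value is non-increasing in $s$ and the quote is non-decreasing in $s$. Hence the number of acceptances is found by a binary search with $O(L)$ queries per step.

Every scan thus costs $\poly(T,L,\log U)$ queries per element of $E$, and there are $O(TL)$ scans. The approximation guarantee is that of Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ALT21} S.~Assadi, S.~C. Liu, and R.~E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. In \emph{SOSA}, 2021.

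\bibitem{AM02} L.~M. Ausubel and P.~R. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem{BMKK14} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi, and A.~Krause. Streaming submodular maximization: Massive data summarization on the fly. In \emph{KDD}, 2014.

\bibitem{BV14} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.

\bibitem{BT25} J.~Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. In \emph{SOSA}, 2025.

\bibitem{CLSSW19} D.~Chakrabarty, Y.~T. Lee, A.~Sidford, S.~Singla, and S.~C.-w. Wong. Faster matroid intersection. In \emph{FOCS}, 2019.

\bibitem{CQ16} C.~Chekuri and K.~Quanrud. A fast approximation for maximum weight matroid intersection. In \emph{SODA}, 2016.

\bibitem{DW90} A.~W.~M. Dress and W.~Wenzel. Valuated matroids: A new look at the greedy algorithm. \emph{Applied Mathematics Letters}, 3(2):33--35, 1990.

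\bibitem{DG26} A.~Dudeja and M.~Grilnberger. A weighted-to-unweighted reduction for matroid intersection. In \emph{IPCO}, 2026. arXiv:2602.15702.

\bibitem{EN26} A.~Ene and H.~L. Nguyen. A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822, 2026.

\bibitem{FY03} S.~Fujishige and Z.~Yang. A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28(3):463--469, 2003.

\bibitem{HK26} C.-C. Huang and Y.~Kobayashi. Auction-based algorithms for matroid intersection: Near-linear query complexity and constant-pass semi-streaming. arXiv:2609.38685, 2026.

\bibitem{IT20} Y.~Iwamasa and K.~Takazawa. Optimal matroid bases with intersection constraints: Valuated matroids, M-convex functions, and their applications. arXiv:2003.02424, 2020.

\bibitem{KC82} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50(6):1483--1504, 1982.

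\bibitem{KQBS20} R.~Kupfer, S.~Qian, E.~Balkanski, and Y.~Singer. The adaptive complexity of maximizing a gross substitutes valuation. In \emph{NeurIPS}, 2020.

\bibitem{LLN06} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 55(2):270--296, 2006.

\bibitem{Murota96} K.~Murota. Valuated matroid intersection I: Optimality criteria; II: Algorithms. \emph{SIAM Journal on Discrete Mathematics}, 9(4):545--576, 1996.

\bibitem{Murota03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{MS99} K.~Murota and A.~Shioura. M-convex function on generalized polymatroid. \emph{Mathematics of Operations Research}, 24(1):95--105, 1999.

\bibitem{Nguyen19} H.~L. Nguyen. A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129, 2019.

\bibitem{PW20} R.~Paes~Leme and S.~C.-w. Wong. Computing Walrasian equilibria: Fast algorithms and structural properties. \emph{Mathematical Programming}, 179:343--384, 2020. arXiv:1511.04032.

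\bibitem{Quanrud24} K.~Quanrud. Adaptive sparsification for matroid intersection. In \emph{ICALP}, 2024.

\bibitem{Terao26} T.~Terao. A faster auction algorithm for weighted matroid intersection. arXiv:2610.00920, 2026.

\end{thebibliography}

\end{document}
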